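# Minimax Efficiency of Cardinality Estimation by Random Projections with Bounded Hash Values

Claude

*Autonomous unpublished manuscript*

**ABSTRACT. We determine how the efficiency of a projection sketch depends on the size of its hash values. A stream contains at most $n$ distinct items, with quantities between $1$ and $B$, and is summarised by $m$ linear projections with hash values at most $M$. For squared relative error truncated at one, the minimax risk in estimating the cardinality is asymptotic to $(\tau/2)\coth(\tau/2)/m$, where $\tau$ is the limit of $\log n\,\log B/\log(MB)$. This holds as $m\to\infty$ with $\log m=o(\log n)$, in two settings. The first has integer data, hash values in $\{0\}\cup[1,M]$, and projections read with a $b$-bit mantissa, where $3\log_2m\le b=o(\log B)$. The second has real data, signed hash values and additive round-off noise, with $B\to\infty$ first. The lower bounds allow arbitrary dependence among the hash values. They are attained by semi-stable hashing and an estimator based on ranks.**

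## 1 Introduction

Random projections are attractive summaries of a data stream because they are linear: sketches can be added, and deletions can be subtracted. Clifford & Cosma (2012) show that $m$ projections with positive $\alpha$-stable hash values estimate the number of distinct items with asymptotic relative variance $1/m$, in the limit $\alpha\to0$. This matches the maximal-term sketch, which keeps the largest of the hash values rather than their weighted sum.

The limit is expensive. If the quantities lie between $1$ and $B$, the bias is negligible only when $\alpha\log B=o(m^{-1/2})$, and the largest of $n$ hash values is then about $n^{1/\alpha}$. Clifford & Cosma draw attention to the numerical difficulties caused by such tails. It is natural to ask whether other hash distributions give the same efficiency with smaller values, or greater efficiency with values of the same size.

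This article answers both questions in the two settings described in the abstract. With hash values at most $M$, the best asymptotic relative efficiency (ARE), measured against the continuous maximal-term sketch, is
$$\frac2\tau\tanh\frac\tau2,\qquad \tau=\lim\frac{\log n\,\log B}{\log(MB)} .$$
For $M=n^{1/\alpha}$, the parameter $\tau$ is essentially $\alpha\log B$. Thus the efficiency found by Clifford & Cosma cannot be exceeded in these settings, but the size of their hash values can be greatly reduced. A tail index of $1/\log B$ already gives an ARE of $92\%$, and shortens $\log M$ by a factor of order at least $\sqrt m$.

Section 2 specifies the two settings and reviews earlier work. In Section 3 we construct the sketch and derive a pivot and its variance. Section 4 bounds the Fisher information available to an arbitrary projection sketch. The bounds are compared in Section 5, which contains the main theorem, and Section 6 concludes.

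## 2 Definitions and history

Data types are labelled $i=1,2,\dots$, and $a_i\ge0$ is the cumulative quantity of type $i$. Deletions are allowed, since only the final quantities matter. The *cardinality* $c$ is the number of non-zero $a_i$, and we assume $1\le c\le n$. A *projection sketch* stores
$$V_j=\sum_i a_ih_j(i),\qquad j=1,\dots,m .$$
The hash values $h_j(i)$ may have any joint distribution that does not depend on the data. We write their upper bound as $M=B^\rho$, where $B\ge2$ is an integer and $\rho\ge0$.

Precision has to be part of the model, because with integer data and exact arithmetic one long register can hold many counters side by side. We consider two kinds of register.

* *Floating point.* The non-zero $a_i$ lie in $\{1,\dots,B\}$, and $h_j(i)\in\{0\}\cup[1,M]$. The reading is $V_j$, truncated to $b$ binary digits after the leading one.
* *Fixed point.* The non-zero $a_i$ are real numbers in $[1,B]$, and $h_j(i)\in[-M,M]$. The reading is $V_j+\varepsilon_j$, with independent errors $\varepsilon_j\sim \mathrm U(-\frac12,\frac12)$.

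An estimator $\hat c$ may use the readings, the whole array of hash values, and auxiliary random variables independent of the data and the errors. Its risk is $\mathbb E\min\{1,(\hat c/c-1)^2\}$. Maximising over the data, and then taking the infimum over hash distributions and estimators, gives the minimax risks $R_{\rm fl}$ and $R_{\rm fx}$.

We let $n$ and $\rho$ vary with $m$ so that
$$m\to\infty,\qquad \log m=o(\log n),\qquad \frac{\log n}{\rho+1}\to\tau\in[0,\infty]. \tag{1}$$
Define $v(\tau)=(\tau/2)\coth(\tau/2)$, with $v(0)=1$ and $v(\infty)=\infty$.

### 2.1 Projection sketches and lower bounds

Cormode et al. (2003) estimate the cardinality to relative error $\epsilon$ from the stable projections of Indyk (2006), taking $\alpha\le\epsilon/\log B$. Clifford & Cosma (2012) roughly double the efficiency by replacing the median with a harmonic mean. For estimators that use only the $V_j$, a restriction on $\alpha$ is inherent in stable hashing: $c$ items of size $B$ and $cB^\alpha$ items of size $1$ give identically distributed sketches.

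Other linear sketches avoid heavy tails by keeping of order $\epsilon^{-2}\log n$ separate counters, over finite fields (Kane et al., 2010; Wang, 2023) or over the integers (Wang, 2024). Our concern is with sketches that have of order $\epsilon^{-2}$ registers. Table 1 compares these.

**Table 1.** Projection sketches with $m$ registers. For stable hashing, $M$ stands for $n^{1/\alpha}$, with $\alpha$ small enough for the bias to be negligible. The last four rows are optimal in the sense of Theorem 1.

| Sketch | $\log M/(\log n\log B)$ | ARE |
|---|---|---|
| Stable, median (Cormode et al., 2003) | $\gg\sqrt m$ | 0.48 |
| Stable, harmonic mean (Clifford & Cosma, 2012) | $\gg\sqrt m$ | 1 |
| Semi-stable, $\tau=4$ | 0.25 | 0.482 |
| Semi-stable, $\tau=2$ | 0.5 | 0.762 |
| Semi-stable, $\tau=1$ | 1 | 0.924 |
| Semi-stable, $\tau=\log2$ | 1.44 | 0.962 |

Sharp lower bounds are known for a given sketch based on order statistics (Chassaing & Gerin, 2006; Cohen, 2015). They are also known for the information per bit in the class of "linearizable" duplicate-insensitive sketches (Pettie & Wang, 2021; Jiang et al., 2026). These results do not cover projections, whose distribution depends on the quantities as well as on $c$.

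For arbitrary real linear sketches, Corollary 1.2 of Cohen et al. (2026) implies that order $\epsilon^{-2}$ rows are needed. The constant is unspecified and does not involve $M$. We know of no earlier sharp constant for arbitrary real projections, or sharp trade-off between their efficiency and the range of their hash values.

## 3 Semi-stable projections

### 3.1 The sketch and its pivot

Fix $\tau\in(0,\infty)$, and put
$$q=e^{-\tau},\quad \kappa=\frac q{1-q},\quad D=m^3,\quad K=BD^2,\quad L=\lceil\tau^{-1}\log(nD^2)\rceil .$$
Draw independent offsets $U_j\sim\mathrm U(0,1)$, and set $\lambda_{jk}=Dq^{k+U_j}$ for $k\in\mathbb Z$. Given the offsets, let the $N_{jk}(i)$ be independent Poisson variables with means $\lambda_{jk}$, and define
$$h_j(i)=\min\Big\{K^L,\ \sum_{k=1}^LK^kN_{jk}(i)\Big\}. \tag{2}$$
Without the truncation, and with $k$ ranging over $\mathbb Z$, this would be a semi-stable variable of index $\tau/\log K$.

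To estimate $c$, divide the $j$th reading by an independent variable $E_j\sim\mathrm{Exp}(1)$. Write the quotient uniquely as $K^{k_j}X_j$, with $k_j\in\mathbb Z$ and $X_j\in(1/D,BD]$. The estimator is
$$\hat c=\sum_{j=1}^m\Big[\sum_{l=1}^m\lambda_{lk_l}\{\kappa+\mathbb I(X_l\le X_j)\}\Big]^{-1}. \tag{3}$$
If some reading is not positive, set $\hat c=1$.

Formula (3) is of Nelson–Aalen type (Aalen, 1978), and resembles the inverse probability estimator of Cohen (2015), with the ranks of the $X_j$ in place of the order of arrival. Random offsets are used by Pettie & Wang (2021). Exponential variables are used to connect Laplace transforms with extreme-value sketches by Cohen (2017) and Pettie & Wang (2024).

Let $s_1,\dots,s_m$ have density $f(s)=1/\{\tau(\kappa+s)\}$ on $(0,1)$, and let $\Gamma_1,\dots,\Gamma_m\sim\mathrm{Exp}(1)$, all independently. Define
$$r_l(s)=\Gamma_l\,\frac{\kappa+\mathbb I(s\le s_l)}{\kappa+s_l},\qquad P_m=\sum_{j=1}^m\Big\{\sum_{l=1}^mr_l(s_j)\Big\}^{-1}.$$
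The distribution of $P_m$ depends only on $m$ and $\tau$.

**Proposition 1.** *With fixed-point registers, or floating-point registers with $b\ge3\log_2m$, the total variation distance between $\hat c/c$ and $P_m$ is $O(m^{-2})$. The constant depends only on $\tau$.*

*Proof.* We may assume $qK\ge2$. By Markov's inequality, a given hash value is truncated with probability at most $2Dq^L\le2/(nD)$. Also $\mathbb P(V_j=0)\le e^{-q^2D}$. Both possibilities can therefore be ignored at a total cost of $O(m/D)$.

When $V_j\ne0$ we have $V_j\ge K$, so either reading has relative error at most $1/D$. Rescaling $E_j$ by $1+O(1/D)$ changes its law by $O(1/D)$ in total variation. At a further cost of $O(m/D)$, we may thus replace the readings by the $V_j$.

Let $G(x)=c^{-1}\sum_i(1-e^{-a_i/x})$. This is a continuous, strictly decreasing survival function on $(0,\infty)$, with $G(x)\le B/x$ and $G(1/D)\ge1-e^{-D}$. Given the offsets, the registers are independent, and
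$$\mathbb P(V_j/E_j\le y)=\mathbb Ee^{-V_j/y}=\exp\Big\{-\sum_{k=1}^Lc\lambda_{jk}G(y/K^k)\Big\}.$$
So $V_j/E_j$ is distributed as the maximum of $K^kX$ over a Poisson process of pairs $(k,X)$. Level $k$ has $c\lambda_{jk}$ pairs on average, and the marks $X$ have survival function $G$.

Extend this process to all $k\in\mathbb Z$, and let $(k^\circ,X^\circ)$ be its lexicographically largest pair. Put $s=G(X^\circ)$ and $\mu=c\lambda_{jk^\circ}$. The intensity above this pair is $\mu(\kappa+s)$. Hence $(k^\circ+U_j,s)$ has density $\mu e^{-\mu(\kappa+s)}$ on $\mathbb R\times(0,1)$, and $(\mu,s)$ has density $\tau^{-1}e^{-\mu(\kappa+s)}$. It follows that $s$ has density $f$, independently of $\Gamma=\mu(\kappa+s)\sim\mathrm{Exp}(1)$.

We have $(k_j,X_j)=(k^\circ,X^\circ)$ unless one of three events occurs.

1. $k^\circ\notin[1,L]$. This requires $\mu\ge qD$ or $\mu\le1/D$.
2. $X^\circ\notin(1/D,BD]$. This requires $s\le1/D$ or $s\ge1-e^{-D}$.
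3. A pair at a lower level has $K^kX>K^{k^\circ}/D$. The conditional mean number of such pairs is at most $\sum_{r\ge1}\mu q^{-r}BD/K^r\le2\mu/(qD)$.

Each event has probability $O(1/D)$. Outside these events for all $j$, we have $c\lambda_{lk_l}=\Gamma_l/(\kappa+s_l)$, and $X_l\le X_j$ exactly when $s_j\le s_l$. Substitution in (3) gives $\hat c/c=P_m$. ∎

The quantiles of $P_m$ therefore give confidence intervals for $c$, whatever the quantities. As $\tau\to0$, the pivot reduces to $m/\sum\Gamma_l$, which is the Gamma pivot of Clifford & Cosma.

### 3.2 Asymptotic variance

**Proposition 2.** *As $m\to\infty$, $\sqrt m(P_m-1)$ converges in distribution to $\mathrm{Normal}(0,v(\tau))$, and $m\,\mathbb E(P_m-1)^2\to v(\tau)$.*

*Proof.* Integration gives $\mathbb Er_l(s)=f(s)$. With $\bar r=m^{-1}\sum_lr_l$, we have $P_m=m^{-1}\sum_j1/\bar r(s_j)$, and
$$\frac1{\bar r}=\frac2f-\frac{\bar r}{f^2}+\frac{(\bar r-f)^2}{f^2\bar r}.$$
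Note that $q\Gamma_l\le r_l\le\Gamma_l/q$. Hence $\bar r(s_j)-f(s_j)$ has $L^8$ norm $O(m^{-1/2})$, as is seen by conditioning on $(s_j,\Gamma_j)$, and $1/\bar r(s_j)$ has bounded $L^4$ norm for $m\ge5$. The last term thus contributes $O(1/m)$ in $L^2$.

The other terms form a V-statistic of mean one, with square-integrable kernel $2/f(s_j)-r_l(s_j)/f(s_j)^2$. Its Hoeffding (1948) projection gives $P_m-1=m^{-1}\sum_j\psi_j+O(1/m)$ in $L^2$, where, writing $z_j=\kappa+s_j$,
$$\psi_j=\frac1{f(s_j)}-\int_0^1\frac{r_j(s)}{f(s)}\,ds=\tau\Big[z_j-\frac{\Gamma_j}2\Big\{z_j+\frac{\kappa(1+\kappa)}{z_j}\Big\}\Big].$$
The $\psi_j$ are independent and centred. Since $\mathbb E\Gamma_j^2=2$ and $\mathbb Ez_j^2=\kappa^2(1+\kappa)^2\,\mathbb Ez_j^{-2}=(\kappa+\frac12)/\tau$,
$$\mathbb E\psi_j^2=\frac{\tau^2}2\,\mathbb E\{z_j^2+\kappa^2(1+\kappa)^2z_j^{-2}\}=\tau(\kappa+\tfrac12)=v(\tau).\qquad∎$$

## 4 Information bounds

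In this section $\kappa>0$ is arbitrary. Define
$$\phi(s)=\kappa+s,\qquad Q(s)=\frac1A\int_0^s\frac{y(1-y)}{\kappa+y}\,dy,\qquad A=\kappa+\tfrac12-\kappa(1+\kappa)\log(1+1/\kappa).$$
Then $Q$ is an increasing bijection of $[0,1]$. Let $S$ be its inverse, extended by $0$ on the left and by $1$ on the right. The function $S$ is absolutely continuous.

The least favourable data will have quantities close to $B^{1-Q(s)}$, with $s$ uniform, and their intensity will be perturbed in the direction $\phi$. For large $B$, the sketch is governed by a few dominant items. We first bound the information that these items carry.

A *point* is a pair $x=(i_x,s_x)\in\{1,\dots,N\}\times[0,1]$, and $dx$ denotes the uniform probability measure on points. Let $\eta_t$ be a Poisson process with intensity $t\,dx$. We use two standard identities (Last & Penrose, 2017, Theorems 4.1 and 19.1). The first is Mecke's formula for a Poisson process $\eta$ of intensity $\nu$, and the second holds for bounded $\Psi$:
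$$\mathbb E\sum_{x\in\eta}\Psi(x,\eta)=\int\mathbb E\Psi(x,\eta+x)\,\nu(dx),$$
$$\frac d{dt}\mathbb E\Psi(\eta_t)=\int\mathbb E\{\Psi(\eta_t+z)-\Psi(\eta_t)\}\,dz. \tag{4}$$

### 4.1 The dominant items

A *valuation of rank $r$ and height $\rho$* is a symmetric function $\omega$ of $r$ labels from $\{1,\dots,N+r\}$, with values in $[-\infty,r\rho]$. It equals $-\infty$ if a label is repeated, it has $\omega(N+1,\dots,N+r)=0$, and it satisfies
$$\omega(i_1,\dots,i_r)+\omega(j_1,\dots,j_r)\le\max_k\{\omega(j_k,i_2,\dots,i_r)+\omega(j_1,\dots,j_{k-1},i_1,j_{k+1},\dots,j_r)\}. \tag{5}$$
This is the exchange axiom for valuated matroids (Dress & Wenzel, 1992). It is automatic when $r=1$.

Give each point $x$ the weight $1-Q(s_x)$. Adjoin $r$ *reserve* points, with labels $N+1,\dots,N+r$ and weight zero. The value $W(I)$ of a set $I$ of $r$ points is the valuation of their labels plus the sum of their weights. By (5), for each $x\in I\setminus I'$ there is a $w\in I'\setminus I$ with
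$$W(I)+W(I')\le W(I-x+w)+W(I'-w+x). \tag{6}$$

For a configuration $\eta$, let $F(\eta)$ be the largest value of a set drawn from $\eta$ and the reserve points. Then $F$ is increasing, $F(\emptyset)=0$, and $F\le r(\rho+1)$. The points of $\eta$ in a maximising set are called *selected*. They form a set $\xi(\eta)$, which is almost surely unique because the weights have densities. For a function $u$ on $[0,1]$, write
$$J_u(t)=\mathbb E\sum_{x\in\xi(\eta_t)}u(s_x).$$

**Proposition 3.** *For every valuation of rank $r$ and height $\rho$, and all $0<t_0<t_1$,*
$$\int_{t_0}^{t_1}J_{\phi^2}(t)\,\frac{dt}t\le r\Big\{\kappa(1+\kappa)\log\frac{t_1}{t_0}+A(\rho+1)+\frac12\Big\}.$$

*Proof.* We begin with the effect of adding two points to a fixed $\eta$. Let $F(\eta)+g_x$ be the best value of a set that contains the new point $x$ and no other new point. Then $g_x=g(i_x)-Q(s_x)$ for some function $g$ of the label. Write the best value of a set containing the two new points $x,z$ as $F(\eta)+g_x+g_z-d_{xz}$. The number $d_{xz}$ depends only on the two labels, and is $+\infty$ if they coincide.

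Apply (6) with $I$ a best set containing $x$ and $z$. Taking $I'$ optimal for $\eta$ gives $d_{xz}\ge0$, and also shows that labels with $g=-\infty$ can be disregarded. Now take $I'$ to be a best set containing a third new point $x'$. If $w=x'$ we obtain $d_{xz}\ge d_{x'z}$, and otherwise $d_{xz}\ge d_{xx'}$. Thus, for each $y>0$, the relation $d>y$ is an equivalence relation on labels. (This property is familiar from the theory of gross substitutes; see Reijnierse et al., 2002.)

Since $F(\eta+x+z)-F(\eta)=\max(0,g_x,g_z,g_x+g_z-d_{xz})$, we have
$$F(\eta+x+z)-F(\eta+x)-F(\eta+z)+F(\eta)=-\min(g_x,g_z,d_{xz})_+ . \tag{7}$$
Apart from null sets, $x$ is selected in $\eta+x$ when $g_x>0$. It is then displaced by $z$ when $(x,z)$ belongs to
$$\mathcal D=\{(x,z):0<g_x<\min(g_z,d_{xz})\}.$$
Adding $z$ never causes an unselected point to become selected.

Put $u(s)=2s(1-s)$ and $p(s)=s(1-s)(\kappa+s)$, so that
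$$u-p'=\phi^2-\kappa(1+\kappa). \tag{8}$$
We claim that, for every $\eta$,
$$\iint_{\mathcal D}\{u(s_x)-p'(s_z)\}\,dx\,dz\le A\iint\min(g_x,g_z,d_{xz})_+\,dx\,dz. \tag{9}$$
For $y>0$, let $\sigma_i=S(g(i)-y)$ and $\sigma_i'=S'(g(i)-y)$. For each class $\mathcal C$ of the relation $d>y$, let
$$\Lambda=N^{-1}\sum_{i\in\mathcal C}\sigma_i,\qquad \Pi=N^{-1}\sum_{i\in\mathcal C}p(\sigma_i).$$
A point with label $i$ has $g_x>y$ precisely when $s_x<\sigma_i$, up to a null set. The right side of (9) is therefore $A\int_0^\infty\sum_{\mathcal C}\Lambda^2\,dy$. On changing variable from $s_x$ to $y=g_x$, the left side becomes
$$\int_0^\infty\sum_{\mathcal C}N^{-1}\sum_{i\in\mathcal C}\sigma_i'\{2\sigma_i(1-\sigma_i)\Lambda-\Pi\}\,dy.$$
If $\Pi=0$, every $\sigma_i$ in the class is $0$ or $1$, and the class contributes nothing for almost every such $y$. If $\Pi>0$, the expression in braces is at most $\sigma_i^2(1-\sigma_i)^2\Lambda^2/\Pi$. The definition of $Q$ gives $\sigma_i'\sigma_i^2(1-\sigma_i)^2=Ap(\sigma_i)$. Each class thus contributes at most $A\Lambda^2$, which proves (9).

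Next take $\eta=\eta_t$, and consider the expectations of the three terms in (9). By Mecke's formula, $J_u(t)/t=\mathbb E\int u(s_x)\mathbb I(g_x>0)\,dx$. Differentiating by (4),
$$t^2\,\mathbb E\iint_{\mathcal D}u(s_x)\,dx\,dz=J_u-tJ_u'. \tag{10}$$

For the second term, Mecke's formula in the variable $x$ gives
$$t^2\,\mathbb E\iint_{\mathcal D}p'(s_z)\,dx\,dz=t\,\mathbb E\int p'(s_z)\,|\xi(\eta_t)\setminus\xi(\eta_t+z)|\,dz .$$
Fix the label $i$ of $z$. The number of displaced points is zero for $s_z>S(g(i))$. It is constant for $s_z<S(g(i))$, because the best set containing $z$ does not depend on $s_z$. This constant is at most one: by (6), a best set containing $z$ can be reached from an optimal set for $\eta_t$ by a single exchange. Since $p(0)=0$ and $p\ge0$, the integral over $s_z$ is at most $p(S(g(i)))=\int p'(s_z)\mathbb I(g_z>0)\,ds_z$. Hence
$$t^2\,\mathbb E\iint_{\mathcal D}p'(s_z)\,dx\,dz\le J_{p'}. \tag{11}$$

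Finally, let $\Phi(t)=\mathbb EF(\eta_t)$. By (4) and (7), the right side of (9) has mean $-A\Phi''(t)\ge0$. Combining (8)–(11) with $|\xi|\le r$,
$$J_{\phi^2}\le r\kappa(1+\kappa)+tJ_u'-At^2\Phi''.$$
Integrate with respect to $dt/t$. The result follows from $0\le J_u\le r/2$ and
$$-\int_0^{t_1}t\,\Phi''(t)\,dt=\Phi(t_1)-t_1\Phi'(t_1)\le r(\rho+1).\qquad∎$$

We also have the trivial bound $J_{\phi^2}\le r(1+\kappa)^2$. Accordingly, put
$$I_\kappa(\tau)=\min\{(1+\kappa)^2,\ \kappa(1+\kappa)+A/\tau\}.$$
Then
$$\sup_{\kappa>0}\ (\kappa+\tfrac12)^2/I_\kappa(\tau)\ge v(\tau). \tag{12}$$
For $0<\tau<\infty$, take $\kappa=1/(e^\tau-1)$, which makes $\kappa(1+\kappa)+A/\tau=(\kappa+\frac12)/\tau$. For $\tau=0$ let $\kappa\to\infty$, and for $\tau=\infty$ let $\kappa\to0$.

### 4.2 A least favourable prior

Fix $\gamma\in[0,\frac14)$. Let $\phi_\gamma(s)=\phi(s)\mathbb I(\gamma\le s\le1-\gamma)$, whose integral is $\bar\phi=(1-2\gamma)(\kappa+\frac12)$. Put $N=m^2n^2$, $\theta_0=m^{-1/4}$ and $\beta=(1+\kappa)\theta_0$. Assume (1), with $m$ so large that $\beta\le\frac12$ and $n>4m^2$.

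Draw $\log t$ uniformly from $[\log m^2,\log(n/4)]$. Independently, draw $\theta$ from the density $\theta_0^{-1}\cos^2\{\pi\theta/(2\theta_0)\}$ on $[-\theta_0,\theta_0]$. Let $\eta$ be Poisson with intensity $t\{1+\theta\phi_\gamma(s_x)\}\,dx$. Each point of $\eta$ supplies an item of type $i_x$, with an admissible quantity to be specified later.

Given $(t,\theta)$, the number $|\eta|$ is Poisson with mean $c_\theta=t(1+\theta\bar\phi)\in[m^2/2,n/2]$. Except with probability $O(m^{-2})$, the labels are distinct and $1\le|\eta|\le n$. The data are then admissible, with $c=|\eta|$.

Suppose that a sketch and estimator have maximum risk $R$. Let $\hat\theta$ be the point of $[-\theta_0,\theta_0]$ nearest to $(\hat c/t-1)/\bar\phi$. On the event just described,
$$\bar\phi\,|\hat\theta-\theta|\le\min\{1,|\hat c-c_\theta|/t\}\le(1+\beta)\min\{1,|\hat c/c-1|\}+2|c-c_\theta|/t.$$
Taking $L^2$ norms,
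$$\bar\phi\,\{\mathbb E(\hat\theta-\theta)^2\}^{1/2}\le(1+\beta)R^{1/2}+O(1/m). \tag{13}$$

A *censoring rule* retains a subset $\zeta(\eta)$ of $\eta$ and has two properties, up to null sets. First, the configurations with retained set $\zeta$ are exactly the unions of $\zeta$ with finite subsets of some region $H(\zeta)$. Second, a point that is not retained remains so when further points are added.

**Proposition 4.** *For a censoring rule, let $\bar I$ be the mean of $\sum_{x\in\zeta(\eta_{(1-\beta)t})}\phi_\gamma(s_x)^2$, with $t$ drawn from the prior. Every estimator $\tilde\theta$ based on $t$, $\zeta(\eta)$ and independent randomisation satisfies*
$$\mathbb E(\tilde\theta-\theta)^2\ge\{(1-\beta)^{-2}\bar I+\pi^2\sqrt m\}^{-1}.$$

*Proof.* Fix $t$. Integrating out the points in $H(\zeta)$ shows that the likelihood of $\zeta$, relative to $\theta=0$, is
$$\prod_{x\in\zeta}\{1+\theta\phi_\gamma(s_x)\}\,\exp\Big\{-t\theta\int_{H(\zeta)^c}\phi_\gamma(s_x)\,dx\Big\}.$$
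This is smooth in $\theta$, and differentiation under the integral is justified because $|\zeta|$ has all exponential moments. Differentiating its logarithm twice and applying Mecke's formula, we find the Fisher information
$$t\int\frac{\phi_\gamma(s_x)^2}{1+\theta\phi_\gamma(s_x)}\,\mathbb P\{x\in\zeta(\eta+x)\}\,dx.$$
The process $\eta$ can be coupled to contain $\eta_{(1-\beta)t}$, and passing to the smaller process increases the probability in the integrand. The prior mean of the information is therefore at most $(1-\beta)^{-2}\bar I$.

The van Trees inequality (Gill & Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of the mean Fisher information and the information of the prior. The latter is $\pi^2/\theta_0^2$. Apply this for each $t$, and average by Jensen's inequality. ∎

### 4.3 Fixed-point registers

Here an estimator might cancel large terms between registers so as to expose smaller ones. We show that it still learns no more than the selected points. The device of absorbing some columns into the randomness of other coordinates is also used by Cohen et al. (2026).

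**Proposition 5.** *Under (1), $\ \liminf_{m\to\infty}\,m\liminf_{B\to\infty}R_{\rm fx}\ge v(\tau)$.*

*Proof.* Take $\gamma=0$, and give the point $x$ the quantity $a_x=B^{1-Q(s_x)}$. Fix $m$, $n$ and $\rho$. Along a sequence $B\to\infty$, choose sketches and estimators whose maximum risks tend to $\liminf_BR_{\rm fx}$. For each $B$, fix a realisation of the hash values and auxiliary variables for which $\mathbb E(\hat\theta-\theta)^2$ is at most its average, so that (13) still holds.

Attach the columns $h(i)\in\mathbb R^m$ to the labels $i\le N$, and the unit vectors to the $m$ reserve labels. Any $m$ of these vectors have determinant at most $m!\,B^{m\rho}$ in modulus. Pass to a subsequence along which every $\log_B|\det|$ converges in $[-\infty,m\rho]$, and call the limit $\omega$. The Grassmann–Plücker identity writes a product of two determinants as the sum of the $m$ products obtained by the exchanges in (5). Hence $\omega$ is a valuation of rank $m$ and height $\rho$.

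By (7), selection for $\omega$ is a censoring rule, with $H(\xi)=\{x:F(\xi+x)=F(\xi)\}$. We claim that, for each $(t,\theta)$, the total variation distance between
$$Y=\sum_{x\in\eta}a_xh(i_x)+\varepsilon\qquad\text{and}\qquad Y^\circ=\sum_{x\in\xi(\eta)}a_xh(i_x)+\varepsilon$$
tends to zero as $B\to\infty$.

Condition on the number of points and their labels. The weights have a joint density, which does not depend on $B$. The selected set is unique and locally constant on an open set of full measure. Approximating the density in $L^1$ by a finite mixture, we may therefore suppose that the weights are uniform on a closed box inside this open set. One set $I$, consisting of $\xi$ and some reserve points, is then maximising throughout the box.

The vectors $a_xh(i_x)$, $x\in\xi$, together with the unit vectors in $I$, form a basis for large $B$. For an unselected point $z$, expand $a_zh(i_z)$ in this basis. By Cramer's rule, the base-$B$ logarithm of the absolute coefficient of $w\in I$ tends to $W(I-w+z)-W(I)<0$. The coefficients thus tend to zero uniformly on the box.

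It follows that $Y$ is obtained from $Y^\circ$ by replacing $a_x$ with $a_x+\delta_x$ for $x\in\xi$, and $\varepsilon$ with $\varepsilon+\delta$. The shifts depend only on the unselected quantities, and $\delta_x/a_x\to0$ and $\delta\to0$ uniformly on the box. Given the unselected quantities, the $a_x$ are independent and log-uniform on intervals $[a^-_x,a^+_x]$, with $a^+_x/a^-_x\to\infty$ and $\delta_x=o(a^-_x)$. The shift changes the law of $a_x$ by at most $|\delta_x|/\{a^-_x\log(a^+_x/a^-_x)\}$ in total variation, and that of $\varepsilon$ by at most $\|\delta\|_1$. This proves the claim.

Since $\hat\theta$ is bounded, computing it from $Y^\circ$ in place of $Y$ changes its Bayes risk by an amount that vanishes as $B\to\infty$. Proposition 4 applies to the estimator based on $Y^\circ$. The prior range of $\log t$ has length $(1+o(1))\log n$, so Proposition 3 gives $\bar I\le m\{I_\kappa(\tau)+o(1)\}$ as $m\to\infty$, uniformly in $\omega$. The result follows from (13) and (12). ∎

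### 4.4 Floating-point registers

We now let $B$ grow together with $m$, with no relation imposed between $B$ and $n$. A register may then be dominated by a great many small terms, rather than by its largest term. We deal with this by leaving the intensity of the largest quantities unperturbed.

**Proposition 6.** *Under (1), if $b+\log m=o(\log B)$, then $\liminf_{m\to\infty}mR_{\rm fl}\ge v(\tau)$.*

*Proof.* Fix $\gamma\in(0,\frac14)$ and $0<\Delta\le Q(\gamma)/2$. Put $\ell=(1-\gamma)\log B$ and $\delta=e^{-\ell\Delta}$. Let $\chi$ be an independent log-uniform variable on $[\frac12,1]$, and give the point $x$ the quantity $\lceil\chi Be^{-\ell Q(s_x)}\rceil$. Condition on the hash values and the estimator's auxiliary variables. Constants $C$ will depend only on $\kappa$ and $\gamma$.

Let $w_j(x)=h_j(i_x)e^{-\ell Q(s_x)}$. Denote the maximum of $w_j$ over $\eta$ by $T_j$ and the sum by $\Sigma_j$, both being zero if $\eta$ is empty. Call $x$ *active* if $\gamma\le s_x\le1-\gamma$. Censor $x$ if it is active and $w_j(x)\le\delta T_j$ for every $j$. Points attaining a positive maximum are retained, so this is a censoring rule.

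Fix a register and drop the index $j$. Let $\Lambda(y)=t\int\mathbb I\{w(x)>y\}\,dx$. Under the measure $t\,dx$, the positive values of $w$ at active points have intensity at most
$$\frac C\ell\,\Lambda(y/\delta)\,\frac{dy}y. \tag{14}$$
Indeed, for a fixed label, $\log w$ has density $1/\{\ell Q'(s)\}\le C/\ell$ on the active range. Moreover, if an active point has $w=y$, then all points with the same label and $s<S(Q(\gamma)/2)$ have $w>y/\delta$.

We first bound $\bar I$. For a homogeneous process of any rate $t$, Mecke's formula gives $\mathbb E\Lambda(T)\le1$, since at most one point exceeds all the others. By the same formula and (14), the mean number of active points with $\delta T<w<T$ is at most
$$\frac C\ell\,\mathbb E\int_{\delta T}^T\Lambda(y/\delta)\,\frac{dy}y\le C\Delta\,\mathbb E\Lambda(T)\le C\Delta.$$
The point attaining $T>0$ is the selected point for $\omega(i)=\ell^{-1}\log h(i)$, a valuation of rank one and height $\rho/(1-\gamma)$. Every retained active point is of one of these two kinds in some register. Summing over the registers and using Proposition 3,
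$$\bar I\le m\{I_\kappa((1-\gamma)\tau)+C\Delta+o(1)\}. \tag{15}$$

It remains to show that the censored points seldom affect the readings. The intensity of $\eta$ lies between $t/2$ and $2t$. Interpret ratios as zero when $\Sigma=0$. Mecke's formula and (14) give
$$\mathbb E\sum_{x\text{ censored}}\frac{w(x)}\Sigma\le\frac C\ell\,\mathbb E\,\frac1\Sigma\int_0^{\delta\Sigma}\Lambda(y/\delta)\,dy=\frac{C\delta}\ell\,\mathbb E\,t\!\int\min\Big\{1,\frac{w(x)}\Sigma\Big\}dx\le \frac{4C\delta}\ell .$$
The last step uses $\min(1,w/\Sigma)\le2w/(\Sigma+w)$, followed by Mecke's formula and $\sum_{x\in\eta}w(x)/\Sigma\le1$. So, except with probability $Cm\sqrt\delta$, the censored points supply at most a fraction $\sqrt\delta$ of every $\Sigma_j$.

Rounding the quantities up to integers multiplies each by at most $1+2B^{-\gamma}$. Outside the exceptional event we therefore have
$$V_j^\circ\le V_j\le(1+\delta')V_j^\circ,\qquad V_j^\circ=\chi B\sum_{x\text{ retained}}w_j(x),\qquad\delta'=C(\sqrt\delta+B^{-\gamma}).$$
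Given $\eta$, either $V_j=V_j^\circ=0$, or $\log_2V_j^\circ$ is uniform modulo one. There are $2^b$ floating-point numbers between consecutive powers of two. The interval $(V_j^\circ,(1+\delta')V_j^\circ]$ thus contains one of them with probability at most $2^{b+1}\delta'$.

Now $\delta'$ is bounded by a fixed negative power of $B$, whereas $m2^b=B^{o(1)}$. Hence the readings of all the $V_j$ and $V_j^\circ$ agree, except with probability $o(m^{-2})$. The $V_j^\circ$ are functions of $\chi$ and the retained points, so Proposition 4, (13) and (15) yield
$$\liminf_{m\to\infty}mR_{\rm fl}\ge\frac{(1-2\gamma)^2(\kappa+\frac12)^2}{I_\kappa((1-\gamma)\tau)+C\Delta}.$$
Let $\Delta\to0$, then $\gamma\to0$, and apply (12). ∎

## 5 Comparison of the upper and lower bounds

**Theorem 1.** *Let $M=B^\rho$, and assume (1).*

*(i) If $B$ and $b$ vary with $m$ so that $3\log_2m\le b=o(\log B)$, then $mR_{\rm fl}\to v(\tau)$.*

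*(ii) Both $m\liminf_{B\to\infty}R_{\rm fx}$ and $m\limsup_{B\to\infty}R_{\rm fx}$ tend to $v(\tau)$.*

*Proof.* The lower bounds are Propositions 6 and 5, and they settle the case $\tau=\infty$. For finite $\tau$, use the sketch of Section 3 with a parameter $\tau'>\tau$. Its hash values lie in $\{0\}\cup[1,K^L]$, and
$$\log_BK^L=L\Big(1+\frac{6\log m}{\log B}\Big)=(1+o(1))\frac{\log n}{\tau'}$$
in either limit. This is eventually smaller than $\rho$, so the sketch is admissible. By Propositions 1 and 2, its risk is at most $\mathbb E(P_m-1)^2+O(m^{-2})=\{v(\tau')+o(1)\}/m$, uniformly in the data. Let $\tau'$ decrease to $\tau$. ∎

The theorem also relates projections to the maximal-term sketch with geometric hashing. In terms of $q=e^{-\tau}$, the optimal ARE is
$$\frac{2(1-q)}{(1+q)\log(1/q)} .$$
This equals $0.9618$ at $q=1/2$ and $0.9992$ at $q=10/11$. Clifford & Cosma obtain $0.9304$ and $0.9985$ for geometric maxima with the same values of $q$.

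The levels $k_j$ in (3) behave like geometric maxima, and the improvement comes from the ranks of the $X_j$, which a projection register also holds. The harmonic mean of the levels alone has variance constant $2v(\tau)-1$ (Ertl, 2021). The ranks therefore remove exactly half of its excess over the continuous case, and Theorem 1 shows that the other half cannot be removed without larger hash values.

## 6 Conclusion

In the two settings studied here, the unit efficiency of stable projections with vanishing index is the best possible, and it is attainable exactly when $\log M$ is of larger order than $\log n\log B$. When the two are of the same order, the optimal ARE is $(2/\tau)\tanh(\tau/2)$. This is $1-\tau^2/12+O(\tau^4)$ for small $\tau$, and about $2/\tau$ for large $\tau$. Semi-stable hashing attains the optimum, with a pivot that is asymptotically free of the quantities.

The results are asymptotic and measure efficiency per register. They are not lower bounds on the number of bits used by general streaming algorithms, and they do not cover modular arithmetic. We have not determined the minimax efficiency for bounded $B$, or for integer data when the mantissa length is comparable to $\log B$.
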